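# A simpler proof of Bayes risk consistency for classification based on L_p depth with an adaptive choice of p

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta and Ghosh (2011) introduced a classifier based on L_p depth, in which p is estimated from a trimmed likelihood and a threshold is chosen by cross-validation. Their main theorem asserts its Bayes risk consistency for l_p-symmetric populations. We give a simpler proof of this theorem, and of the two theorems that accompany it. One-sided inequalities take the place of the uniform consistency of kernel estimates, the argmax lemma and the convergence of the threshold. Beyond basic analysis, the only tool is the Vapnik–Chervonenkis inequality. The exponent ranges over all of [1, ∞), and we add no smoothness, moment or support condition on the populations.

**Keywords :** Bayes risk, cross-validation, data depth, Hellinger affinity, l_p-symmetry, margin, trimmed likelihood.

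## 1 Introduction

Data depth ranks the points of $\mathbb R^d$ by how central they are in a population (see, e.g., Zuo and Serfling, 2000). Comparing the depths of a point in several populations is therefore a natural way to classify it (see, e.g., Ghosh and Chaudhuri, 2005; Dutta and Ghosh, 2012). For most such rules, convergence of the error rate to the Bayes risk is known only for elliptic populations. Paindaveine and Van Bever (2015) avoided this restriction with a different rule, of nearest neighbor type. Dutta and Ghosh (2011), referred to below as DG, fitted the exponent of L_p depth to each class instead. Their main theorem (Theorem 3 below) gives Bayes risk consistency for l_p-symmetric classes, and it rests on the consistency of the fitted exponent (Theorem 1).

The proof in DG finds the limit of every estimated object in turn: the kernel estimates, the likelihood, its maximizer, the cross-validation curve and its minimizer. These steps need more than the theorems assume, namely uniformly continuous radial densities, a finite expected log-likelihood and a unique optimal threshold. Also, the likelihood is shown to converge only for each fixed p. A later version (Dutta and Ghosh, 2016) again starts from uniform consistency of kernel estimates. It confines p to a finite set, and its main theorem assumes continuous densities with full support. We know of no other proof.

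Most of these limits are unnecessary. A kernel estimate has to be close only to its own mean. A wrong exponent fits the *direction* of an observation badly, whatever radial density goes with it. Finally, an observation that is classified correctly after being left out is classified correctly with a margin when it is put back. So, up to a vanishing term, the true error is at most the cross-validated error, and the behavior of the threshold is irrelevant.

Several of our devices are classical. Nadaraya (1965) controlled kernel estimates by integration by parts. The separation of length and direction is treated in Kamiya, Takemura and Kuriki (2008), and Hellinger affinities are a standard route to likelihood consistency (see, e.g., van de Geer, 1993). We also use a covering argument of the kind found in Devroye and Wagner (1980), an observation of Simons (1977) on expectations of sums, and the covering method for margin bounds (see, e.g., Bartlett, 1998). Leave-one-out errors of kernel classifiers were related to margins by Jaakkola and Haussler (1999). What we need of these ideas is proved in the Appendix.

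## 2 Classification using L_p depth

We begin with one population. Let $X_1,\dots,X_n$ be independent copies of $X$, whose density is $f(x)=\psi(r_{p_0}(x))$. Here $r_p(x)=\|\Sigma^{-1/2}(x-\mu)\|_p$, $1\le p_0<\infty$, and $\psi\ge0$ is measurable. The L_p depth of $x$ is $1/(1+r_p(x))$. Write $g_p$, $G_p$ and $Q_p$ for the density, the distribution function and the quantile function of $r_p(X)$.

Let $\hat r_p$ be obtained from $r_p$ by plugging in estimates $\hat\mu$ and $\hat\Sigma$. With $K$ the standard normal density and $K_h(t)=K(t/h)/h$, put

$$\hat g_p(t)=\frac1n\sum_{i=1}^nK_h(t-\hat r_p(X_i)),\qquad \hat f_p(x)=|\hat\Sigma|^{-1/2}\,c_p\,\frac{\hat g_p(\hat r_p(x))}{\hat r_p(x)^{d-1}}.\tag{1}$$

The constant $c_p=p^{d-1}\Gamma(d/p)/\{2\Gamma(1/p)\}^d$ is the reciprocal of $d$ times the volume of the unit $l_p$ ball.

DG use minimum covariance determinant (MCD) estimates and the bandwidth of Sheather and Jones (1991), and their proof takes the rates of these estimates from the literature. We take the same rates as given throughout:

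**(C0)** For some $a>0$, both $\hat\mu-\mu$ and $\hat\Sigma-a\Sigma$ are $O_P(n^{-1/2})$, and $h$ has exact order $n^{-1/5}$.

The bandwidth may depend on the data and on $p$, and the last requirement means that $\sup_p|\log(n^{1/5}h)|=O_P(1)$. Like DG, we do not derive (C0) for particular estimates. For the regularity conditions under which MCD estimates have this rate, see Theorem 5.1 of Cator and Lopuhaä (2012).

Given $\alpha_{1n}\to0$ and $\alpha_{2n}\to1$, the trimmed log-likelihood is

$$l_p=\sum_{i:\ r_p(X_i)\in Z_p}\log\hat f_p(X_i),\qquad Z_p=[Q_p(\alpha_{1n}),\,Q_p(\alpha_{2n})].$$

Let $\hat p$ maximize $l_p$ over $[1,\infty)$. If the supremum is not attained, any point where $l_p$ is within 1 of it will do. DG impose the following two conditions for every $p$. We need them only at $p_0$.

$$\textbf{(C1)}\ \ \sqrt n\,Q_{p_0}(\alpha_{1n})\to\infty,\qquad\qquad\textbf{(C2)}\ \ n^{1/10}\inf_{t\in Z_{p_0}}g_{p_0}(t)\to\infty.$$

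**Theorem 1 :** *Let $d\ge2$, and assume (C1) and (C2). For each $\varepsilon>0$ there is a $\tau>0$ such that, with probability tending to one,*

$$l_p\le l_{p_0}-\tau n\quad\text{for all }p\ge1\text{ with }|p-p_0|\ge\varepsilon.\tag{2}$$

*In particular, $\hat p\to p_0$ in probability.*

When $d=1$, neither $r_p$ nor $c_p$ depends on $p$, so there is no exponent to identify. Theorems 2 and 3 include this case, with $\hat p$ read as $p_0$ in their proofs.

### 2.1 Maximum L_p depth classifier

Now take independent samples of sizes $n_1,\dots,n_J$ from $J$ classes with densities $f_j$, laws $P_j$ and priors $\pi_j>0$. If the classes differ only in location, a common $\hat p$ is found by maximizing the sum of their trimmed log-likelihoods. The classifier is $\mathsf d_1(x)=\arg\min_j\hat r_{\hat p,j}(x)$. The constant $a$ in (C0) is then common to the classes, as it is for any translation invariant scatter estimate.

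**Theorem 2 :** *Let the priors be equal, and let $f_j(x)=\psi(\|\Sigma^{-1/2}(x-\mu_j)\|_{p_0})$ be unimodal (i.e., $\psi$ is non-increasing), with $p_0\ge1$. Under (C1) and (C2), the error rate of $\mathsf d_1$ tends to the Bayes risk as $\min_jn_j\to\infty$.*

### 2.2 Generalized L_p depth classifier

In general, each class has its own exponent. Let $\hat f_j$ now denote the estimate (1) computed from the $j$-th sample $X_{j1},\dots,X_{jn_j}$ at its fitted exponent $\hat p_j$. For two classes, $\mathsf d_2(x)=1$ if $\hat f_1(x)>\hat k\hat f_2(x)$, and $\mathsf d_2(x)=2$ otherwise. The threshold $\hat k$ is any minimizer over $k>0$ of

$$\Delta^{CV}(k)=\frac{\pi_1}{n_1}\#\{i:\hat f_1^{-i}(X_{1i})\le k\hat f_2(X_{1i})\}+\frac{\pi_2}{n_2}\#\{i:\hat f_1(X_{2i})>k\hat f_2^{-i}(X_{2i})\}.$$

In $\hat f_j^{-i}$, the kernel average runs over the other $n_j-1$ observations, while $\hat p_j$, $h_j$, $\hat\mu_j$ and $\hat\Sigma_j$ keep their full-sample values (see also the remark closing the Appendix). For $J>2$, the pairwise rules are combined by majority vote.

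**Theorem 3 :** *Let $f_j(x)=\psi_j(\|\Sigma_j^{-1/2}(x-\mu_j)\|_{p_j})$ with $p_j\ge1$, for $j=1,\dots,J$. If (C1) and (C2) hold for each class, the error rate of $\mathsf d_2$ tends to the Bayes risk as $\min_jn_j\to\infty$.*

## 3 Comparison with the earlier proof

Table 1 shows what has been removed.

**Table 1 :** The main steps of the two proofs.

| Step | DG | This article |
|---|---|---|
| Kernel estimate | Uniform convergence to each $g_p$, with a rate, using results from the literature | Comparison with $K_h*g_p$, with no bound on the bias |
| Exponent | Limit of $l_p/n$ for each $p$, then an argmax lemma | An upper bound on $l_p-l_{p_0}$, for all $p$ at once |
| Threshold | Uniform limit of $\Delta^{CV}$ by an argument from Dutta and Ghosh (2012), uniqueness of its minimizer, convergence of $\hat k$ | $\text{error}(\hat k)\le\Delta^{CV}(\hat k)+o_P(1)\le\Delta^{CV}(k)+o_P(1)$ |

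Lemma 3 below has no counterpart in DG. It is there because the theorems allow $E\log f(X)$ to be infinite, a case that the earlier argument does not reach. The shorter treatment of the threshold also covers ratios $f_1/f_2$ that are constant on sets of positive probability. This happens already for two shifts of the density proportional to $\exp(-\|x\|_1)$.

## Appendix

We write $P$ and $E$ for the law of a new observation $X$ and expectation under it, with the sample held fixed. The empirical law is $P_n$. We use the Vapnik–Chervonenkis (VC) inequality in the following form (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). If a class $\mathcal A$ of sets picks out at most $N$ subsets from any $n$ points, then

$$\Pr\Big\{\sup_{A\in\mathcal A}|P_n(A)-P(A)|>\varepsilon\Big\}\le8Ne^{-n\varepsilon^2/32}.$$

**Lemma 1 :** With probability tending to one, for all $p\ge1$ and all functions $\chi$ of finite total variation $\mathrm{TV}(\chi)$,

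$$\Big|\frac1n\sum_{i=1}^n\chi(r_p(X_i))-E\chi(r_p(X))\Big|\le\frac{\log n}{\sqrt n}\,\mathrm{TV}(\chi).\tag{3}$$

**Proof of Lemma 1 :** For $y,z\in\mathbb R^d$, the function $p\mapsto\sum_k|y_k|^p-\sum_k|z_k|^p$ is a combination of at most $2d$ exponentials. By Rolle's theorem, it vanishes identically or has fewer than $2d$ zeros. So, as $p$ varies, $r_p$ orders $n$ given points in $O(n^2)$ ways, and the sets $\{r_p\le t\}$ pick out $O(n^3)$ subsets. The VC inequality gives (3) for indicators of half-lines. Integration by parts gives the general case. □

**Standardization.** Pass to the coordinates $(a\Sigma)^{-1/2}(x-\mu)$, absorbing constants into $\psi$. We may then suppose that $r_p(x)=\|x\|_p$ and $\hat r_p(x)=\|\hat Ax+\hat b\|_p$, where $\hat A-I$ and $\hat b$ are $O_P(n^{-1/2})$. The factor $|\hat\Sigma|^{-1/2}$ becomes $|\det\hat A|$. This multiplies $f$ and all the $\hat f_p$ by one constant. By (3), each $l_p$ has $n-o(n)$ terms, so $l_p-l_{p_0}$ changes only by $o(n)$.

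Fix $C_0$. Call a sample *good* if (3) holds, $\|\hat A-I\|+\|\hat b\|\le C_0n^{-1/2}$, and $1/C_0\le n^{1/5}h\le C_0$ for all $p$. For large $C_0$ and $n$, this has probability as close to one as we wish. It therefore suffices to argue along an arbitrary sequence of good samples with $n\to\infty$, and we do so. Constants $C$ do not depend on $n$, $p$ or the sample.

**Length and direction.** By polar coordinates, $w_p(\theta)=c_p\|\theta\|_p^{-d}$ is a probability density on the Euclidean unit sphere. It is continuous in $p\in[1,\infty]$. If $F(x)=c_pu(\|x\|_p)\|x\|_p^{1-d}$, then

$$F(t\theta)\,t^{d-1}=w_p(\theta)\cdot\|\theta\|_p\,u(t\|\theta\|_p),\tag{4}$$

and the integral of this over $t>0$ is $w_p(\theta)\int u$. Put $R_p=\|X\|_p$, $R=R_{p_0}$ and $g=g_{p_0}$. Taking $F=f$ shows that $g(t)=\psi(t)t^{d-1}/c_{p_0}$, and that the direction of $X$ has density $w_{p_0}$ and is independent of $R$. Hence $R_p=RV_p$, with $V_p\in[1/d,d]$ independent of $R$. In particular, $Q_p/Q_{p_0}\in[1/d,d]$.

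**Smoothed densities.** Put $\eta=n^{-1/5}$, and for $t>0$ define

$$u_p(t)=(K_h*g_p)(t)+\eta\,1\{t\le n^{1/10}\},\qquad\varphi_p(t)=c_pu_p(t)t^{1-d}.$$

Then $0<u_p\le C/\eta$ and $\int u_p\le1+n^{-1/10}$. Since $\int g=1$, (C2) forces $Z_{p_0}$ to have length $o(n^{1/10})$. So, for large $n$, every $Z_p$ lies in $W=[\delta_n,n^{1/10}]$, where $\delta_n=\min\{Q_{p_0}(\alpha_{1n})/d,\ \eta\}$. By (C1), $\sqrt n\,\delta_n\to\infty$.

**Lemma 2 :** (a) Uniformly in $p\ge1$ and in $x$ with $t=\|x\|_p\in W$,

$$\hat r_p(x)=(1+o(1))\,t,\qquad\hat g_p(\hat r_p(x))+\eta=(1+o(1))\,u_p(t).$$

(b) If $p=p_n\to p_0$, then $\int|u_p-g|\to0$, and $\hat f_p\to f$ in measure on bounded sets.

**Proof of Lemma 2 :** (a) We have $|\hat r_p(y)-\|y\|_p|\le Cn^{-1/2}(1+\|y\|_p)$ for all $y$, which gives the first claim. Put $z=(t-\|X_i\|_p)/h$ and $\hat z=(\hat r_p(x)-\hat r_p(X_i))/h$. Since $\|X_i\|_p\le n^{1/10}+h|z|$, the same bound gives $|\hat z-z|\le C\eta(1+|z|)$.

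If $|z|\le\log n$, it follows that $K(\hat z)=(1+o(1))K(z)$. Otherwise, both values are below $1/n$. Average over $i$, and apply (3) with $\mathrm{TV}(K_h)\le C/\eta$. This gives

$$\hat g_p(\hat r_p(x))=(1+o(1))(K_h*g_p)(t)+O(n^{-3/10}\log n),$$

and the last term is $o(\eta)$.

(b) Dilations and translations act continuously on $L_1$. As $V_p\to1$ uniformly and $h\to0$, we get $g_p\to g$, and then $u_p\to g$, in $L_1$. For the same reason, (4) shows that $\varphi_p(\|\cdot\|_p)\to f$ in $L_1$. Now use (a). □

The trimming region depends on $p$, and we remove this dependence by matching quantiles. Put $U=G_p(R_p)$ and $R'=Q_{p_0}(U)$. Then $U$ is uniform, $R'$ has the law of $R$, and $R'/R_p\in[1/d,d]$ almost surely. Up to null sets, both $\{R_p\in Z_p\}$ and $\{R'\in Z_{p_0}\}$ equal $H_n=\{\alpha_{1n}\le U\le\alpha_{2n}\}$.

**Lemma 3 :** Let $d\ge2$ and $\varepsilon>0$. The variables $\log^+\{\varphi_p(R_p)/\varphi_{p_0}(R')\}$, indexed by $n$ and by $p$ with $|p-p_0|\ge\varepsilon$, are uniformly integrable.

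**Proof of Lemma 3 :** Let $\rho$ be the ratio of the second largest to the largest absolute coordinate, and put $\omega=\rho^{p_0-1}(1-\rho^\varepsilon)\le1$. Under the uniform law on $[-1,1]^d$, $\rho$ has density $(d-1)\rho^{d-2}$. As $w_{p_0}\le Cw_\infty$, it has a bounded density under $P$ too. Thus $E|\log\omega|<\infty$.

On the region $x_1>\dots>x_d>0$, fix $x_3,\dots,x_d$. The map $(x_1,x_2)\mapsto(r,t)=(\|x\|_{p_0},\|x\|_p)$ has absolute Jacobian

$$(x_1/r)^{p_0-1}(x_1/t)^{p-1}\,|\rho^{p-1}-\rho^{p_0-1}|\ \ge\ \omega/d^2.$$

Each level set of $r$ is an arc, on which $t$ is therefore strictly monotone, so the map is one-to-one. For $s>0$, put $m_s=s^{-1}\int_{s/d}^{2ds}u_p$. By symmetry and this change of variables,

$$E[\omega\,u_p(R_p);\ s<R\le2s]\le Cs^{d-2}\int_s^{2s}\psi\ \int_{s/d}^{2ds}u_p\le C\,m_s\,P(s<R\le2s).$$

Next, on any interval $I$ of length $\eta$ we have $u_{p_0}\ge P(R\in I)/(C\eta)$. Hence $E[1/u_{p_0}(R');\,R'\in I]\le C\eta$. Since $R'\le d^2R$, summing over such intervals gives

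$$E[1/u_{p_0}(R');\ R\le2s]\le Cs\qquad(s\ge\eta).$$

Define $M=1/\eta$ on $\{R\le\eta\}$, and $M=m_s$ on $\{s<R\le2s\}$ for $s=\eta,2\eta,4\eta,\dots$. The intervals $[s/d,2ds]$ have bounded overlap, so $\sum_ssm_s\le C$. Now

$$\frac{\varphi_p(R_p)}{\varphi_{p_0}(R')}\le\frac C\omega\cdot\frac{\omega\,u_p(R_p)}{M}\cdot\frac{M}{u_{p_0}(R')}.$$

The logarithm of the first factor is a fixed integrable variable. By the two bounds above and $u_p\le C/\eta$, the other two factors have bounded means. Their logarithms therefore have uniformly exponential upper tails. □

**Proof of Theorem 1 :** Let $\kappa$ be the maximum of $\int\sqrt{w_pw_{p_0}}$ over the compact set $\{p\in[1,\infty]:|p-p_0|\ge\varepsilon\}$. Distinct $l_p$ norms are not proportional when $d\ge2$, so $\kappa<1$. For (2), it is enough to show that $\limsup(l_p-l_{p_0})/n\le2\log\kappa$ for every sequence $p=p_n$ with $|p_n-p_0|\ge\varepsilon$.

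On $W$, the function $u_p$ is at least $\eta$ and has variation at most $C/\eta$. So $1_{Z_p}\log\varphi_p$ has total variation $O(\eta^{-2}+\log n)=O(n^{2/5})$. Lemma 2(a) and (3) give

$$l_p/n\le E[\log\varphi_p(R_p);\ R_p\in Z_p]+o(1).$$

At $p_0$ this holds with equality. Indeed, the length of $Z_{p_0}$ is bounded away from zero, so $K_h*g\ge\frac13\inf_{Z_{p_0}}g$ on $Z_{p_0}$ for large $n$, and (C2) makes $\eta$ negligible beside $u_{p_0}$ there. Put $\xi_n=\log\varphi_p(R_p)$, $\beta_n=\log\varphi_{p_0}(R')$ and $\gamma=\log\psi(R)$. Then

$$(l_p-l_{p_0})/n\le E[\xi_n-\beta_n;\ H_n]+o(1).$$

By (4) and the Cauchy–Schwarz inequality along each ray,

$$Ee^{(\xi_n-\gamma)/2}=\int\sqrt{\varphi_p(\|x\|_p)f(x)}\,dx\le\Big(\int u_p\Big)^{1/2}\int\sqrt{w_pw_{p_0}}\le\kappa+o(1).$$

Pass to a subsequence that attains the upper limit, and along which $(\xi_n,\beta_n,\gamma)$ converges in law in $[-\infty,\infty]^3$. Call the limit $(\xi,\beta,\gamma)$. By Lemma 2(b), $\beta$ has the law of $\gamma$, so both are finite almost surely. Fatou's lemma and Jensen's inequality give $E(\xi-\gamma)^+<\infty$ and $E(\xi-\gamma)\le2\log\kappa$. Since $P(H_n)\to1$, Lemma 3 and Fatou's lemma give $E(\xi-\beta)^+<\infty$ and

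$$\limsup\,(l_p-l_{p_0})/n\le E(\xi-\beta).$$

It remains to see that $E(\xi-\beta)=E(\xi-\gamma)$. If $T$ clips values to $[-m,m]$, then $E(T\xi-T\beta)=E(T\xi-T\gamma)$. As $m\to\infty$, the positive and negative parts of these two differences increase to those of $\xi-\beta$ and $\xi-\gamma$. Monotone convergence completes the proof. □

**Proof of Theorem 2 :** Adding (2) over the classes shows that the common $\hat p$ tends to $p_0$ in probability. Hence, in the original coordinates, $\hat r_{\hat p,j}(x)\to a^{-1/2}\|\Sigma^{-1/2}(x-\mu_j)\|_{p_0}$ in probability for each $x$ and $j$. With probability tending to one, $\mathsf d_1(x)$ therefore minimizes this limit over $j$, and so maximizes $f_j(x)$. Dominated convergence gives the result. □

**Lemma 4 :** Write $\hat f=\hat f_{\hat p}$. Let $\varepsilon>0$, and let $v$ be a non-random positive measurable function. With probability tending to one, uniformly in the choice of $v$, we have for all $k>0$

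$$P\{\hat f\le kv\}-\varepsilon\ \le\ \frac1n\#\{i:\hat f^{-i}(X_i)\le kv(X_i)\}\ \le\ P\{\hat f\le kv+\varepsilon\}+\varepsilon.$$

The same holds with a strict inequality in the count.

**Proof of Lemma 4 :** Choose a compact set $B\subset\mathbb R^d\setminus\{0\}$ with $P(B^c)<\varepsilon/2$, and write $p=\hat p$. For $X_i\in B$ and $\hat r=\hat r_p(X_i)$,

$$\hat f(X_i)-\hat f^{-i}(X_i)=\frac{c_p|\det\hat A|}{\hat r^{\,d-1}}\cdot\frac{K(0)-h\hat g_p(\hat r)}{(n-1)h}.$$

Conditioning on $V_p$ gives $h(K_h*g_p)\le\sup_sP(|R-s|\le d\sqrt h)+K(h^{-1/2})\to0$. So $h\hat g_p(\hat r)\to0$ uniformly, by Lemma 2(a). Thus the difference above lies between $n^{-4/5}/C$ and $Cn^{-4/5}$. This is the margin.

We now approximate $\hat f$ to within less than the margin. On $B$, we have $\hat f(x)=\Psi(\|\hat Ax+\hat b\|_p)$, with $\Psi(t)=c_p|\det\hat A|\,\hat g_p(t)t^{1-d}$. The argument of $\Psi$ stays inside a fixed compact subinterval of $(0,\infty)$, on which $|\Psi^{(j)}|\le Cn^{(j+1)/5}$ for $j=0,1,2$. Interpolate $\Psi$ linearly on a grid of mesh $n^{-4/5}$, at a cost of $O(n^{-8/5}n^{3/5})=O(1/n)$.

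Then round the grid values, the entries of $\hat A$ and $\hat b$, and $1/p$ up to multiples of $n^{-2}$. This costs $o(1/n)$, because $\log\|y\|_p$ is $(\log d)$-Lipschitz in $1/p$. We obtain a function $q$ with $|q-\hat f|\le C/n$ on $B$, taken from a non-random family of $\exp\{O(n^{4/5}\log n)\}$ functions.

Put $q_1=q-n^{-9/10}$ and $q_2=q-n^{-7/10}$. For large $n$,

$$\hat f-\varepsilon\le q_2\le q_1\le\hat f\ \text{ on }B,\qquad q_2(X_i)\le\hat f^{-i}(X_i)<q_1(X_i)\ \text{ for }X_i\in B.\tag{5}$$

For a given $q$, the sets $S_l=B\cap\{q_l\le kv\}$, $l=1,2$, increase with $k$. So, as $q$ and $k$ vary, they pick out only $e^{o(n)}$ subsets from $n$ points, whatever $v$ is. By the VC inequality, with probability tending to one, $|P_n-P|\le\varepsilon/2$ on all these sets, and also $P_n(B^c)\le\varepsilon/2$.

By the second part of (5), either count divided by $n$ lies between $P_n(S_1)$ and $P_n(S_2)+\varepsilon/2$. By the first part, $P(S_1)\ge P\{\hat f\le kv\}-\varepsilon/2$ and $P(S_2)\le P\{\hat f\le kv+\varepsilon\}$. The lemma follows. □

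**Proof of Theorem 3 :** First let $J=2$, and let $\hat\Delta$ be the error rate of $\mathsf d_2$ given the training data. Fix $k>0$ and $\varepsilon>0$. Apply Lemma 4 to each class, conditionally on the other sample, with $v$ the density estimate of the other class. With probability tending to one,

$$\begin{aligned}\hat\Delta-\varepsilon\ \le\ \Delta^{CV}(\hat k)\ \le\ \Delta^{CV}(k)&\le\pi_1P_1\{\hat f_1\le k\hat f_2+\varepsilon\}+\pi_2P_2\{\hat f_2\le\hat f_1/k+\varepsilon\}+\varepsilon\\&\le\pi_1P_1\{f_1\le kf_2+2\varepsilon\}+\pi_2P_2\{f_2\le f_1/k+2\varepsilon\}+2\varepsilon.\end{aligned}$$

The last step uses Theorem 1 and Lemma 2(b). Let $\varepsilon\downarrow0$, and then $k\downarrow\pi_2/\pi_1$. The non-random bound tends to

$$\pi_1P_1\{\pi_1f_1\le\pi_2f_2\}+\pi_2P_2\{\pi_2f_2<\pi_1f_1\},$$

which is the Bayes risk. No rule has a smaller error, so $\hat\Delta$ converges to the Bayes risk in probability. Being bounded, it also converges in mean.

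For $J>2$, let $E_{ij}$ be the set on which the rule for classes $i$ and $j$ prefers the one with the strictly smaller value of $\pi f$. The excess error of that rule is proportional to $\int_{E_{ij}}|\pi_if_i-\pi_jf_j|$, and we have shown that it tends to zero in probability. The integrand is a fixed function that is positive on $E_{ij}$. By absolute continuity, the measure of $E_{ij}$ under $\sum_l\pi_lP_l$ tends to zero in probability as well.

Take $x$ outside all the $E_{ij}$, and suppose that $m$ classes maximize $\pi_jf_j(x)$. Each of them gets at least $J-m$ votes, while any other class gets at most $J-m-1$. So the vote selects a Bayes class at $x$, and the theorem follows. □

**Remark :** The cross-validation formula in DG holds $\hat p$ and $h$ fixed and does not display $\hat\mu$ and $\hat\Sigma$. We have held these fixed too. Suppose instead that they are recomputed for each $i$. By (C0) and Markov's inequality, with high probability all but a small fraction of the recomputed pairs obey the bound required of a good sample. For these, Lemma 2(a) gives $\hat f^{-i}(X_i)=(1+o(1))\hat f(X_i)+o(1)$ when $X_i\in B$. Lemma 4 then holds with $(1-\varepsilon)kv-\varepsilon$ on the left and $(1+\varepsilon)kv+\varepsilon$ on the right. The proof of Theorem 3 absorbs this slack when the ratios $f_i/f_j$ have no atoms in $[0,\infty]$. We claim no more for that variant.
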